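\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\DD}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Periodic solutions at arbitrarily weak coupling\\
in a mean-field model of 2D stochastic spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field equation of Aymard, Campillo and Veltz for adaptive exponential neurons with nonlinearity $e^v-v$ and firing rate $c\,e^v$. We first prove their conjecture that the isolated neuron converges exponentially fast to an invariant density, for every $c>0$ and every subthreshold adaptation $b>-1$. We then take $b=0$ and find a sharp transition at $c=1$ in the effect of a weak coupling $J$.

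If $c\ge1$ and the external current lies in a bounded set, there is a coupling threshold below which all solutions with finite moments converge to a unique invariant distribution. If $c<1$ and the reset potential is high enough, there is no such threshold. For every small $J\neq0$, excitatory or inhibitory, there is an interval of currents on which at least a constant times $\log(1/|J|)$ periodic solutions coexist. This interval shrinks to a critical current as $J\to0$, while the neuron and its noise stay fixed. The cause is a saddle of the subthreshold flow, which makes the response of the firing rate non-Lipschitz and creates a long delay that is absent from the model.
\end{abstract}

\section{Introduction}

Independent noise tends to desynchronise a population of neurons, and coupling may synchronise it. One expects the noise to win when the coupling is small. If an isolated neuron forgets its initial state exponentially fast, a weakly coupled network should relax to a unique asynchronous state. Results of this kind are known for time-elapsed models \cite{PPS,MW}, for their extension with a memory variable \cite{FS}, and for scalar integrate-and-fire neurons with stochastic firing \cite{CTV20}. Periodic solutions are then sought at larger coupling, through a Hopf bifurcation \cite{CTV21}.

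Aymard, Campillo and Veltz \cite{ACV} introduced a network in which stochastic firing is combined with two-dimensional (2D) nonlinear dynamics, such as those of the adaptive exponential (AdEx) neuron \cite{BG}. From their simulations, they conjectured that the isolated AdEx neuron with rate $e^v$ converges exponentially fast to a unique invariant distribution, which has a density. They inferred that the network should have a unique attracting state at small coupling, and they observed oscillations at large coupling.

Veltz \cite{V} has since proved uniqueness of the invariant distribution of the isolated neuron, and geometric convergence of its jump chain, when $\dot w=v-w$ and the nonlinearity has slope below $-3$ at $-\infty$. A local stability criterion for another 2D model is given in \cite{CLS}. The weak coupling theorem of \cite{CTV20} assumes that the flow is Lipschitz in the current, uniformly in time. This fails near an unstable equilibrium, and an excitable AdEx neuron has one.

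In this article we ask whether a positive amount of coupling is needed for such a network to oscillate. For the rate $c\,e^v$ we prove the following.
\begin{enumerate}
\item The conjecture of \cite{ACV} holds for all $c>0$ and $b>-1$ (Theorem~\ref{th:erg}).
\item Let $b=0$ and $c<1$, and let the reset potential be high enough. For every small $J\ne0$ there is an interval of external currents on which the network has at least a constant times $\log(1/|J|)$ periodic solutions with distinct periods. For $J>0$ there is also an interval on which it has at least three invariant distributions (Theorem~\ref{th:main}).
\item Let $b=0$ and $c\ge1$. For currents in a bounded set and $|J|$ below a common threshold, every solution with finite moments converges to the unique invariant distribution (Theorem~\ref{th:weak}).
\end{enumerate}
The second statement is our main result, and the third shows that its condition on $c$ is sharp. Thus, in the plane of external current and coupling, the region where periodic solutions exist reaches the axis $J=0$, although the neuron is exponentially ergodic along that axis with locally uniform constants. To our knowledge, this has not been shown before for a model of noisy neurons. The intervals of currents depend on $J$, and for $c<1$ we make no claim about the limit $J\to0$ at a fixed current. We do not study the stability of the periodic solutions.

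The mechanism is as follows. After a long stay near rest, a neuron has almost no adaptation left, so its next spike resets it close to one particular point. At a critical current, this point lies on the stable manifold of the saddle. A fraction $\delta^\beta$ of the resets fall within distance $\delta$ of it. A change of current of size $\delta$ needs a time of order $\log(1/\delta)$ to move these neurons away from the saddle, and a fraction $\delta^\alpha$ of them do not fire meanwhile. The firing rate therefore changes by $\delta^{\alpha+\beta}$, after a long delay. When $\alpha+\beta<1$, this response compensates for an arbitrarily small coupling.

Several of these ideas have precedents. Resets near the stable manifold of a saddle were studied for deterministic neurons in \cite{RSTV}. For coupled chaotic maps, failure of linear response is known to give weak coupling a large effect \cite{T}, and S\'elley \cite{S} constructed a self-consistent map with several invariant densities at every positive coupling. That a long delay produces many periodic solutions is familiar for delay equations \cite{YP}. Our minorisation uses jump times as controls, as in \cite{BLMZ}.

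Section~\ref{sec:model} presents the model. Section~\ref{sec:driven} studies one neuron driven by a given current and computes its response. Section~\ref{sec:network} applies these results to the network.

\section{The stochastic neuron and its mean-field equation}
\label{sec:model}

\subsection{Stochastic model}

Fix $c,\tau,\bar w>0$, $\bar v\in\R$ and $b>-1$, and set
\[
F(v)=e^v-v,\qquad \lambda(v)=c\,e^v .
\]
The condition on $b$ holds for all the parameter sets of \cite{ACV}. The neuron \emph{driven} by a locally integrable current $K$ is the process $z_t=(v_t,w_t)$ that follows
\begin{equation}\label{eq:flow}
\dot v=F(v)-w+K(t),\qquad \tau\dot w=bv-w,
\end{equation}
and jumps to $(\bar v,w+\bar w)$ at rate $\lambda(v)$. Its transition kernel is $P^K_{s,t}$. For a signed measure we write $\|\mu\|=\int(1+|z|)\,|\mu|(\mathrm dz)$. The positive constants $a,C,p$ may change from line to line.

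\subsection{Mean-field equation}

Given an external current $I$ and a coupling $J$, a \emph{solution} of the mean-field equation is a driven neuron such that
\begin{equation}\label{eq:mf}
K(t)=I+J\,r(t),\qquad r(t)=\E\,\lambda(v_t),
\end{equation}
with $r$ locally integrable. This is the McKean--Vlasov equation of \cite{ACV}. It contains no delay. Invariant distributions and periodic solutions refer to the law of $z_t$.

\subsection{Critical currents}

Let $b=0$. For $I_c<-1$, the function $F+I_c$ has two zeros $v_-<0<v_+$. They give a rest state $(v_-,0)$ and a saddle $(v_+,0)$. We call $I_c$ \emph{critical} if the solution of
\begin{equation}\label{eq:v0}
\dot v_c=F(v_c)+I_c-\bar w\,e^{-t/\tau},\qquad v_c(0)=\bar v,
\end{equation}
converges to $v_+$. We then set
\[
\nu=F'(v_+),\qquad \lambda_\pm=\lambda(v_\pm),\qquad
\alpha=\lambda_+/\nu,\qquad \beta=\tau\lambda_-,
\]
and
\begin{equation}\label{eq:gamma}
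\gamma=\alpha+\beta=c\,\Bigl(\frac{e^{v_+}}{e^{v_+}-1}+\tau e^{v_-}\Bigr).
\end{equation}
Criticality does not depend on $c$. For instance, $\gamma\approx1.78\,c$ when $\tau=2$ and $I_c=-2$.

\begin{lemma}\label{lem:crit}
Let $b=0$, $c<1$ and $\tau,\bar w>0$. For every sufficiently large $\bar v$ there is a critical current with $\gamma<1$.
\end{lemma}

\begin{proof}
Consider \eqref{eq:v0} with any $I<-1$ in place of $I_c$. The equation is scalar and asymptotically autonomous, and its solution is bounded below. So it either explodes or converges to one of the two equilibria. Explosion and convergence to the stable equilibrium are both open conditions on $I$.

Given $M>1$, the solution explodes for $I=-M$ if $\bar v$ is large. It converges to the stable equilibrium when $I$ is so negative that the unstable one exceeds $\bar v$. Hence some $I_c<-M$ is critical. Finally, $\gamma\to c$ as $I_c\to-\infty$.
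\end{proof}

\section{The driven neuron}
\label{sec:driven}

\subsection{Ergodicity}

\begin{lemma}\label{lem:lyap}
There is a smooth function $V\ge1$, comparable to $1+|z|$, such that the generator $\LL_t$ of the driven neuron satisfies, for each integer $p\geq 1$,
\begin{equation}\label{eq:lyap}
\LL_tV^p\le V^{p-1}\bigl(-aV-\lambda+C_p(1+|K(t)|)\bigr).
\end{equation}
The process does not explode, and $P^K_{s,t}(z,\cdot)$ is weakly continuous in $(z,K)\in\R^2\times L^1(s,t)$. If $\int_t^{t+1}|K|\le M$ for all $t\ge s$, then
\begin{equation}\label{eq:mom}
\E V^p(z_t)+\E\int_t^{t+1}(\lambda V^{p-1})(z_u)\rmd u
\le C_{p,M}\bigl(1+e^{-a(t-s)}\,\E V^p(z_s)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $Bz=(-v-w,(bv-w)/\tau)$ be the linear part of \eqref{eq:flow}. The form $Q=\max(b,1)\,v^2/\tau+w^2$ has a negative definite derivative along $B$. Indeed, the cross term vanishes if $b\ge1$, and it is dominated if $|b|<1$ because $(1-b)^2<4$. Set
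\[
V=\sqrt{1+Q}+\eps\log(1+e^v).
\]
For small $\eps$, the derivative of $V$ along \eqref{eq:flow} is at most $-aV+C(1+|K|+e^v)$. Since $Q$ is diagonal, the increment of $V$ at a spike is at most $C-\eps\log(1+e^v)$. For large $v$, the jump part of $\LL_tV^p$ is thus at most $-\frac\eps2 v\lambda V^{p-1}$, which absorbs the terms in $e^v$. For the other values of $v$ it is at most $C_pV^{p-1}$. This proves \eqref{eq:lyap}.

Stopping at the exit from the level sets of $V$ gives non-explosion. Gronwall's lemma and induction on $p$ give \eqref{eq:mom}. For continuity, construct all the processes by thinning one Poisson measure. Almost surely a given trajectory has finitely many spikes on $[s,t]$, and sufficiently close data produce the same spike times.
\end{proof}

Fix $M$. Call a measurable current with $|K|\le M$ \emph{admissible} if it is constant or if $b=0$.

\begin{lemma}\label{lem:forget}
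Uniformly over admissible currents, for all probability measures $\mu,\mu'$ with a finite first moment,
\[
\|(\mu-\mu')P^K_{s,t}\|\le Ce^{-a(t-s)}\|\mu-\mu'\| .
\]
\end{lemma}

\begin{proof}
We use Harris' theorem in the form of \cite[Theorem 1.3]{HM}. Suppose that a kernel satisfies $PV\le\rho V+C$ with $\rho<1$. Suppose also that, for some $N>2C/(1-\rho)$, the measures $P(z,\cdot)$ with $V(z)\le N$ have a common minorant of mass $\eps>0$. Then $P$ strictly contracts differences of probability measures in a norm $\int(1+\eps'V)\rmd|\mu|$. Both $\eps'>0$ and the contraction factor depend only on $\rho,C,N,\eps$.

By \eqref{eq:lyap}, it suffices to find $T>0$ such that $P^K_{0,2T}$ has such a minorant on every compact set $\mathcal C$, with mass independent of $K$.

In the half-plane $v\le\bar v$ the flow reads $\dot z=Bz+O(1)$. It cannot leave this half-plane while $w>F(\bar v)+M$. Since $(e^{tB})_{22}=1-t/\tau+O(t^2)$, we can fix $T$ such that this entry is at least $1/2$ on $[0,2T]$ and $\vartheta:=(e^{TB})_{22}<1$. For large $W$, the trajectory from $(\bar v,W)$ then stays in the half-plane for a time $2T$, with $w(t)=(e^{tB})_{22}W+O(1)$.

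Start from $z\in\mathcal C$ and prescribe $k$ spikes: at least $k_0$ at time $0$, one at a time in $[0,T]$, and the remaining ones, at least three, at time $T$. For $k_0$ large, none of these trajectories explodes. Moving the spikes one by one from $T$ to $0$ gives a continuous path of configurations. Along it, the final value of $w$ goes from $k\bar w+O(1)$ to $\vartheta k\bar w+O(1)$, with errors bounded independently of $k$.

Fix $k$ large and put $W=(1+\vartheta)k\bar w/2$. Separate the coinciding spikes slightly along the path. By the intermediate value theorem, there are times $0<t_1<\dots<t_k=T$ for which $w(t_k)=W$, with the last three as close together as we wish. As these three approach each other,
\[
\frac{\partial w(t_k)}{\partial t_{k-1}}
=\frac{\bar w}\tau+\frac b\tau\bigl(v(t_{k-1}^-)-\bar v\bigr)+o(1)\longrightarrow\frac{\bar w}\tau .
\]
Hence $(t_1,\dots,t_k)\mapsto(t_k,w(t_k))$ is a submersion there. The density of the first $k$ spike times is bounded below nearby. So the law of $(t_k,w(t_k))$ dominates a multiple of Lebesgue measure near $(T,W)$.

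This bound is stable under small changes of $z$ and of a constant $K$. When $b=0$, the submersion does not depend on $K$, and the lower bound on the density depends on $K$ only through $M$. By compactness the bound is uniform. Finally, the probability of no further spike before time $2T$ is bounded below. This gives the minorant.
\end{proof}

For an admissible current on $\R$, the limit
\[
\mu^K_t=\lim_{s\to-\infty}P^K_{s,t}(z,\cdot)
\]
therefore exists and does not depend on $z$. It satisfies $\mu_s^KP^K_{s,t}=\mu^K_t$, and each of its moments is bounded uniformly in $K$ and $t$. If $K$ is periodic, so is $\mu^K$. By Lemmas~\ref{lem:lyap} and~\ref{lem:forget}, $\mu^K_t$ is weakly continuous under locally uniform convergence of admissible currents.

\begin{theorem}\label{th:erg}
Let $b>-1$ and $c>0$. For each constant current $I$, the neuron has a unique invariant distribution $\pi_I$. It has a density and moments of all orders, and
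\[
\|P^I_{0,t}(z,\cdot)-\pi_I\|\le C(1+|z|)\,e^{-at},
\]
with constants that are locally uniform in $I$. The stationary rate $R(I)=\langle\pi_I,\lambda\rangle$ is finite and continuous.
\end{theorem}

\begin{proof}
With $\pi_I=\mu^I_t$, only the claims on the rate and the density remain. The rate is finite by \eqref{eq:mom}. Stationarity of $\E w$ gives $\tau\bar wR(I)=\langle\pi_I,w-bv\rangle$, which is continuous in $I$.

The kernel $P^I_{0,t}$ preserves absolute continuity. Indeed, the flow is a local diffeomorphism. If the state before a spike has a density at each time, the pair formed by the spike time and the new value of $w$ has a density. The map from this pair to a later state is a local diffeomorphism, except at the one value of $w$ where the flow is tangent to the reset line. The assertion follows by induction on the number of spikes.

For the same reason, the minorant in Lemma~\ref{lem:forget} has a density. If the singular part of $\pi_I$ charged a compact set, applying $P^I_{0,2T}$ would strictly reduce its mass. This contradicts invariance.
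\end{proof}

\subsection{Comparison of two currents}

\emph{From now on, $b=0$.} For a neuron in state $z=(v,w)$ at time $s$, let $S^K_{s,z}(t)$ be the probability of no spike in $(s,t]$, and let $f^K_{s,z}=-\partial_tS^K_{s,z}$. Write $z^x=(\bar v,\bar w+x)$. A first spike at time $t'$ resets the neuron to $z^{x'}$ with $x'=we^{-(t'-s)/\tau}$, whatever the current.

Fix a constant reference current $I_0$. Let $U(t,z)$ be the firing rate at time $t\geq0$ of the neuron started from $z$ and driven by $I_0$, and put $\tilde U=U-R(I_0)$. With $\Delta=S^K_{s,z}-S^{I_0}_{s,z}$, define for $t\ge s$
\begin{equation}\label{eq:D}
D_{s,z}(t)=-\Delta'(t)-R(I_0)\,\Delta(t)-\int_s^t\Delta'(t')\,\tilde U(t-t',z^{x'})\rmd t' ,
\end{equation}
and set $D_{s,z}(t)=0$ for $t<s$. This is the change in the firing rate caused by using $K$ instead of $I_0$ until the first spike only.

\begin{lemma}\label{lem:duh}
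Consider a neuron driven by $K$ from time $t_0$, with finite initial moments. Let $n_s(\mathrm dx)=\E[\lambda(v_s);\,w_s\in\mathrm dx]$. For almost every $t>t_0$, its rate is
\begin{equation}\label{eq:duh}
r(t)=\E\,U(t-t_0,z_{t_0})+\E\,D_{t_0,z_{t_0}}(t)
+\int_{t_0}^t\!\int D_{s,z^x}(t)\,n_s(\mathrm dx)\rmd s .
\end{equation}
\end{lemma}

\begin{proof}
We use Lindeberg's replacement method. Let $T_0=t_0$, and let $T_1<T_2<\cdots$ be the spike times. Let $r_j$ be the rate of a neuron driven by $K$ until $T_j$ and by $I_0$ afterwards. By the strong Markov property, $r_{j+1}-r_j=\E D_{T_j,z_{T_j}}$.

On a bounded interval $[t_0,t]$, inequality \eqref{eq:lyap} bounds the $L^1$ norms of $\E|D_{T_j,z_{T_j}}|$ and of $r-r_j$ by $C\,\E[V(z_{T_j});T_j\le t]$. This is summable in $j$, by \eqref{eq:mom} with $p=2$. Summing over $j$ gives \eqref{eq:duh}, since $n_s(\mathrm dx)\rmd s$ is the mean measure of the points $(T_j,w_{T_j^-})_{j\ge1}$.
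\end{proof}

\subsection{Response at a critical current}

In this subsection $I_0=I_c$ is critical, $\gamma<1$ and $r_c=R(I_c)$. We consider currents
\begin{equation}\label{eq:K}
K(t)=I_c-\delta\,\eta(t),\qquad \eta\ \text{continuous},\quad 1/M\le\eta\le M,
\end{equation}
with $\delta>0$ small. All estimates are uniform in $\eta$ for fixed $M$. Our aim is to expand $r^K(t)=\langle\mu^K_t,\lambda\rangle$.

We first describe $v_c$. It stays above $v_+$, since a solution of \eqref{eq:v0} that reaches $v_+$ converges to $v_-$. We have $\ddot v_c=F'(v_c)\dot v_c+(\bar w/\tau)e^{-t/\tau}$, so if $\dot v_c$ were nonnegative at some time it would be positive afterwards. Thus $\dot v_c<0$. By convexity, $\dot v_c\ge\nu(v_c-v_+)-\bar we^{-t/\tau}$, and boundedness forces $v_c-v_+\le Ce^{-t/\tau}$. Hence
\[
\zeta(t):=\exp\Bigl(-\int_0^tF'(v_c)\Bigr)\sim\zeta_\infty e^{-\nu t},\qquad \zeta_\infty>0 .
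\]
Set
\begin{equation}\label{eq:Z}
A=\int_0^\infty\zeta(t)e^{-t/\tau}\rmd t,\qquad
Z(s)=\int_0^\infty\zeta(t)\,\eta(s+t)\rmd t,\qquad
L=\frac1\nu\log\frac1\delta .
\end{equation}

The region
\[
\DD=\{w\ge\bar w,\ v\le\bar v\}\ \cup\ \{(v,\bar we^{-t/\tau}):t\ge0,\ v\le v_c(t)\}
\]
is invariant under the jumps, and under the flow for every $K\le I_c$. It therefore carries $\mu^K_t$ and $\pi_{I_c}$. On $\DD$ the rate $\lambda$ is bounded and $|\LL_t\lambda|\le CV$. Consequently $r^K$ is uniformly Lipschitz in time and depends continuously on $K$. Moreover,
\begin{equation}\label{eq:U}
|\tilde U(t,z)|\le CV(z)e^{-at}\ \text{ on }\DD,\qquad
\lim_{x\downarrow0}\tilde U(t,z^x)=\tilde U(t,z^0).
\end{equation}

We also need a bound on survival. Since $F'\le F'(v_-)<0$ to the left of $v_-$, a trajectory from $z\in\DD$ satisfies $(v_--v)^+\le CV(z)e^{-at}+C\delta$ after a time $t$. Integrating $\lambda(v)\ge\lambda_-\bigl(1-\min\{1,(v_--v)^+\}\bigr)$ gives
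\begin{equation}\label{eq:surv}
S^K_{s,z}(s+t)\le CV(z)^p\,e^{-(\lambda_--C\delta)t}.
\end{equation}
This holds for every current with values in $[I_c-M\delta,I_c]$.

\subsection*{Resets close to the stable manifold}

Let $n_s$ be the measure of Lemma~\ref{lem:duh} associated with $\mu^K_s$.

\begin{lemma}\label{lem:reset}
For $0<x\le\bar w$ we have $n_s([0,x])\le Cx^{\beta-C\delta}$. There is $\kappa_0>0$ such that
\[
\delta^{-\beta}\,n_s([0,\delta\xi])\longrightarrow\kappa_0\,\xi^\beta\qquad(\delta\to0),
\]
uniformly in $s$ and locally uniformly in $\xi>0$.
\end{lemma}

\begin{proof}
Put $T=\tau\log(\bar w/x)$. We have $w_s\le x$ exactly when $w_{s-T}\le\bar w$ and there is no spike in $(s-T,s]$. Thus
\[
n_s([0,x])=\int_{w\le\bar w}f^K_{s-T,z}(s)\,\mu^K_{s-T}(\mathrm dz).
\]
Since $e^{-\lambda_-T}=(x/\bar w)^\beta$, the first claim follows from \eqref{eq:surv} and the moment bounds.

For $x=\delta\xi$ we have $T\to\infty$ and $\delta T\to0$. Let $z$ range over a compact subset of the open basin of $(v_-,0)$ for the current $I_c$. Under $K$, its trajectory satisfies $|v-v_-|\le Ce^{-at}+C\delta$. Therefore, uniformly on that set,
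\[
e^{\lambda_-T}f^K_{s-T,z}(s)\longrightarrow
\chi(z):=\lambda_-\exp\int_0^\infty\bigl(\lambda_--\lambda(v(t))\bigr)\rmd t ,
\]
where $v(t)$ is the trajectory from $z$ for $I_c$. The function $\chi$ is positive and continuous, and the left side is at most $CV(z)^p$ on $\DD$.

The measures $\mu^K_{s-T}$ converge weakly to $\pi_{I_c}$, uniformly in $s$. As $\pi_{I_c}$ has a density, it charges neither the line $w=\bar w$ nor the stable manifold, which is the only part of $\DD$ outside the basin. The claim follows with $\kappa_0=\bar w^{-\beta}\int_{w\le\bar w}\chi\rmd\pi_{I_c}$. This is positive, because arbitrarily long intervals without a spike have positive probability.
\end{proof}

\subsection*{Passage near the saddle}

Consider a neuron reset to $z^x$, $x>0$, at time $s$, and driven by $I_c-h\delta\eta$ with $h\in[0,1]$. Measure time from $s$, and let $S$ and $f$ be its survival function and spike density. Set
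\[
Y=Ax+h\,\delta Z(s),\qquad t_Y=\nu^{-1}\log^+(1/Y).
\]
Let $v_*$ be the solution of $\dot v=F(v)+I_c$ that goes from $v_+$ to $v_-$, normalised by $v_+-v_*(u)\sim e^{\nu u}/\zeta_\infty$ as $u\to-\infty$. Define
\[
\sigma(u)=\exp\Bigl(-\lambda_+u-\int_0^\infty\bigl(\lambda(v_c)-\lambda_+\bigr)
+\int_{-\infty}^u\bigl(\lambda_+-\lambda(v_*)\bigr)\Bigr).
\]

\begin{lemma}\label{lem:pass}
As $Y\to0$,
\begin{equation}\label{eq:prof}
Y^{-\alpha}S(t_Y+u)\to\sigma(u),\qquad Y^{-\alpha}f(t_Y+u)\to-\sigma'(u),
\end{equation}
locally uniformly in $u$ and uniformly in the other data. For all $x>0$ and $t\ge0$,
\begin{equation}\label{eq:dh}
|\partial_hS(t)|+|\partial_hf(t)|\le C\delta\,(1+x)^p\min(Y,1)^{\alpha-1}e^{-a|t-t_Y|}.
\end{equation}
\end{lemma}

\begin{proof}
The gap $y=v_c-v\ge0$ solves
\[
\dot y=F(v_c)-F(v_c-y)+q,\qquad y(0)=0,\qquad q(t)=xe^{-t/\tau}+h\delta\eta(s+t).
\]
Here $0\le q\le CY$ and $\int_0^\infty\zeta q=Y$. The difference $F(v_c)-F(v_c-y)$ lies between $F'(v_c)y-Cy^2$ and $F'(v_c)y$. The upper bound gives $y\le Y/\zeta\le CYe^{\nu t}$. The lower bound then gives
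\[
\zeta(t)\,y(t)=Y\bigl(1+O(e^{-\nu t})+O(Ye^{\nu t})\bigr).
\]
Thus every limit of $v(t_Y+\cdot)$ as $Y\to0$ solves $\dot v=F(v)+I_c$ and satisfies $v_+-v(u)=\zeta_\infty^{-1}e^{\nu u}(1+O(e^{\nu u}))$. It must be $v_*$. Now
\begin{equation}\label{eq:Sfac}
S(t)=\exp\Bigl(-\lambda_+t-\int_0^t\bigl(\lambda(v_c)-\lambda_+\bigr)
+\int_0^t\bigl(\lambda(v_c)-\lambda(v)\bigr)\Bigr).
\end{equation}
For $Y\le1$ we have $e^{-\lambda_+t_Y}=Y^\alpha$ and $y(t_Y+u)\le Ce^{\nu u}$. Dominated convergence gives \eqref{eq:prof}.

Next, $v\le v_-/2$ for all $t\ge t_Y+C$. For $Y$ below some $Y_0$, this follows from the convergence to $v_*$. For $Y>Y_0$ and small $\delta$, compare with the trajectory for $x=Y_0/(2A)$ and $h=0$. So $F'(v)\le-a$ after time $t_Y+C$, while $F'(v)\le\nu+Ce^{-t/\tau}$ at all times. The variational equation yields
\[
0\le\partial_hy(t)\le C\delta\,e^{\nu\min(t,t_Y)} .
\]
Since $\partial_hS=S\int_0^t\lambda(v)\,\partial_hy$ and $\partial_hf=\lambda(v)(\partial_hS-S\,\partial_hy)$, the left side of \eqref{eq:dh} is at most
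\[
C\delta\,S(t)\,e^{\nu\min(t,t_Y)}\bigl(1+(t-t_Y)^+\bigr).
\]
By \eqref{eq:Sfac}, $S(t)\le Ce^{-\lambda_+t}$ for $t\le t_Y$. By \eqref{eq:surv}, $S(t)\le C(1+x)^pS(t_Y)e^{-\lambda_-(t-t_Y)/2}$ for $t\geq t_Y$. As $\lambda_+<\nu$, this proves \eqref{eq:dh}.
\end{proof}

\subsection*{The response formula}

\begin{theorem}\label{th:resp}
Let $b=0$, and let $I_c$ be critical with $\gamma<1$. There is a smooth function $H$ on $\R$, decaying exponentially with all its derivatives and with $\int H>0$, such that for currents of the form \eqref{eq:K},
\begin{equation}\label{eq:resp}
r^K(t)=r_c-\delta^\gamma\bigl(\cS\eta\,(t-L)+o(1)\bigr)\qquad(\delta\to0),
\end{equation}
uniformly in $t$ and $\eta$. Here $Z$ and $L$ are given by \eqref{eq:Z}, and
\[
\cS\eta\,(t)=\int_\R Z(s)^\gamma\,H\bigl(t-s+\nu^{-1}\log Z(s)\bigr)\rmd s .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:duh} with initial law $\mu^K_{t_0}$ and let $t_0\to-\infty$. By \eqref{eq:U} and \eqref{eq:surv},
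\begin{equation}\label{eq:full}
r^K(t)-r_c=\int_{-\infty}^t\int D_{s,z^x}(t)\,n_s(\mathrm dx)\rmd s
\end{equation}
for almost every $t$. This is enough, since $r^K$ and $\cS\eta$ are continuous.

\emph{Localisation.} The quantity $Y$ is comparable to $x+h\delta$. So \eqref{eq:D}, \eqref{eq:U} and \eqref{eq:dh} give
\[
|D_{s,z^x}(t)|\le C\delta(1+x)^p\int_0^1\min(x+h\delta,1)^{\alpha-1}\,
e^{-a|t-s-t_{x+h\delta}|}\rmd h .
\]
By the moment bounds, the region $x>\bar w$ contributes $O(\delta)$ to \eqref{eq:full}. On a shell $X/2<x\le X\le\bar w$, we may replace $x$ by $X$ in this bound, at the cost of a constant. By Lemma~\ref{lem:reset}, the shell contributes at most
\[
C\,X^{\beta-C\delta}\min(\delta^\alpha,\ \delta X^{\alpha-1}).
\]
Sum over dyadic shells, using $\beta>0$, $\gamma<1$ and $\delta^{-C\delta}\le2$. For fixed $N>1$, the values $x\notin(\delta/N,N\delta]$ contribute at most
\begin{equation}\label{eq:tail}
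C\delta^\gamma\bigl(N^{-\beta/2}+N^{\gamma-1}\bigr)+O(\delta).
\end{equation}

\emph{Passage to the limit.} Let $x=\delta\xi$ with $1/N\le\xi\le N$, and put $\Sigma(Y,u)=Y^\alpha\sigma(u+\nu^{-1}\log Y)$. Using \eqref{eq:prof} with $h=1$ and with $h=0$,
\[
\delta^{-\alpha}\Delta(s+L+u)=\Sigma(A\xi+Z(s),u)-\Sigma(A\xi,u)+o(1),
\]
locally uniformly in $u$. The same holds for the derivatives in $u$. By \eqref{eq:dh}, the left side and its derivative are bounded by $C_Ne^{-a|u|}$.

A spike at time $s+L+u$ gives $x'\to0$. By \eqref{eq:U} and dominated convergence,
\[
\delta^{-\alpha}D_{s,z^x}(s+L+u)
=-\mathcal T\bigl[\Sigma(A\xi+Z(s),\cdot)-\Sigma(A\xi,\cdot)\bigr](u)+o(1),
\]
again locally uniformly and with an exponential bound in $u$, where
\[
\mathcal Tg\,(u)=g'(u)+r_c\,g(u)+\int_0^\infty\tilde U(t',z^0)\,g'(u-t')\rmd t' .
\]
The main term is equicontinuous in $\xi$. Lemma~\ref{lem:reset} therefore lets us replace $n_s(\mathrm dx)$ by $\delta^\beta\kappa_0\rmd(\xi^\beta)$ on this range, with a total error $o(\delta^\gamma)$.

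\emph{Computation of the kernel.} We have
\[
\partial_Y\Sigma=Y^{\alpha-1}H_0(u+\nu^{-1}\log Y),\qquad
H_0=\nu^{-1}\bigl(\lambda_+-\lambda(v_*)\bigr)\sigma>0 .
\]
Each derivative of $H_0$ is $\sigma$ times a smooth function of $v_*$ that vanishes at $v_+$. It is thus $O(e^{(\nu-\lambda_+)u})$ at $-\infty$ and $O(e^{-\lambda_-u})$ at $+\infty$. By Fubini's theorem and scaling,
\[
\int_0^\infty\bigl[\Sigma(A\xi+Z,u)-\Sigma(A\xi,u)\bigr]\rmd(\xi^\beta)
=A^{-\beta}Z^\gamma H_1(u+\nu^{-1}\log Z),
\]
where
\[
H_1(u)=\int_0^\infty\bigl[Y^\beta-((Y-1)^+)^\beta\bigr]\,Y^{\alpha}\,
H_0(u+\nu^{-1}\log Y)\,\frac{\mathrm dY}Y .
\]
The weight in front of $H_0$ is $O(Y^\gamma)$ at $0$ and $O(Y^{\gamma-1})$ at infinity. So $H_1$ is positive and smooth, and all its derivatives decay exponentially.

The same computation with $|H_0'|$ in place of $H_0$ shows that the limiting integral converges absolutely. Its tails in $\xi$ obey the bound \eqref{eq:tail}. Letting $N\to\infty$ proves \eqref{eq:resp} with $H=\kappa_0A^{-\beta}\,\mathcal TH_1$. Finally, $\int H=\kappa_0A^{-\beta}r_c\int H_1>0$.
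\end{proof}

\section{Equilibria and periodic solutions of the network}
\label{sec:network}

\subsection{Arbitrarily weak coupling}

Let $I_c$ be critical with $\gamma<1$. For $J\neq0$, set
\begin{equation}\label{eq:scale}
\varsigma=\operatorname{sign}J,\qquad \delta=|J|^{1/(1-\gamma)},\qquad I=I_c-Jr_c-\delta\,\theta .
\end{equation}
For $K=I_c-\delta\eta$, the mean-field equation $K=I+Jr^K$ becomes
\begin{equation}\label{eq:closed}
\eta(t)=\theta+\varsigma\,\delta^{-\gamma}\bigl(r_c-r^K(t)\bigr).
\end{equation}
By Theorem~\ref{th:resp}, the right side is $\theta+\varsigma\,\cS\eta(t-L)+o(1)$. To leading order, the size of $J$ enters only through the delay $L$.

On functions of frequency $\omega$, this delay acts as a phase shift $\varphi$. We first treat $\varphi$ as a free unknown. Let $\T=\R/2\pi\mathbb Z$. For positive $\eta\in C(\T)$, define $\cS_\omega\eta$ by $\cS[\eta(\omega\,\cdot)]=(\cS_\omega\eta)(\omega\,\cdot)$, and put
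\[
\FF(\eta,\varphi;\theta,\omega)=\eta-\theta-\varsigma\,(\cS_\omega\eta)(\cdot-\varphi).
\]
By the properties of $H$, the last term is a smooth map of $(\eta,\varphi)$ with values in $C^1(\T)$. As a map into $C(\T)$ it is therefore compact on each set $\{1/M\le\eta\le M\}$, with compact derivative. It is also continuous in $\omega>0$, uniformly on these sets.

\begin{lemma}\label{lem:limit}
For each sign $\varsigma$ there are $\omega_0>0$, $\theta_0\in\R$, a closed hyperplane $E\subset C(\T)$ and a zero $(\eta_0,\varphi_0)\in E\times\R$ of $\FF(\cdot,\cdot;\theta_0,\omega_0)$ with the following properties. The function $\eta_0$ is positive, its first Fourier coefficient is nonzero, and the derivative of $\FF$ in $(\eta,\varphi)$ is an isomorphism from $E\times\R$ onto $C(\T)$.
\end{lemma}

\begin{proof}
We perform a Lyapunov--Schmidt reduction. Put
\[
\hat\zeta(\omega)=\int_0^\infty\zeta(t) e^{i\omega t}\rmd t,\qquad
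\hat H(\omega)=\int_\R H(t)e^{-i\omega t}\rmd t,\qquad
m(\omega)=\Bigl(\gamma+\frac{i\omega}\nu\Bigr)\hat\zeta(\omega)\hat H(\omega).
\]
The function $|m|^2$ is even and analytic, it tends to zero at infinity, and $m(0)>0$. Hence
\begin{equation}\label{eq:m}
|m(\omega)|=m(0)\bigl(1+d\,\omega^{2j}+O(\omega^{2j+2})\bigr)
\end{equation}
for some $d\ne0$ and $j\ge1$. For each $k\geq 2$, the analytic function $|m(k\omega)|^2-|m(\omega)|^2$ is therefore not identically zero. We take $\omega>0$ small and outside a countable set, so that
\begin{equation}\label{eq:nonres}
m(\omega)\neq0,\qquad |m(k\omega)|\ne|m(\omega)|\quad\text{for all }k\ge2 .
\end{equation}

Write $[g]_k$ for the Fourier coefficients on $\T$, and let $\gamma_k=\gamma+ik\omega/\nu$. Viewing $Z$ as a function on $\T$, we have
\[
[Z]_k=\hat\zeta(k\omega)[\eta]_k,\qquad [\cS_\omega\eta]_k=\hat H(k\omega)\,[Z^{\gamma_k}]_k .
\]
Since $\zeta$ is positive and strictly decreasing, $\hat\zeta$ has no real zero. Write $Z=Z_0(1+\psi)$ with $Z_0$ constant and $\psi$ of mean zero, and let $\varphi'=\varphi-(\omega/\nu)\log Z_0$. Then $\FF=0$ is equivalent to
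\begin{align}
[\psi]_k&=\varsigma Z_0^{\gamma-1}e^{-ik\varphi'}\,\frac{m(k\omega)}{\gamma_k}\,
\bigl[(1+\psi)^{\gamma_k}\bigr]_k\qquad(k\ne0),\label{eq:k}\\
\hat\zeta(0)\,\theta&=Z_0-\varsigma\,\frac{m(0)}\gamma\,Z_0^\gamma\,
\bigl[(1+\psi)^\gamma\bigr]_0 .\label{eq:k0}
\end{align}

Let $E=\{\eta:[Z]_1\in\R\}$ and $\eps=[\psi]_1$. We expand around the point
\[
\psi=0,\qquad Z_0=Z_*:=|m(\omega)|^{1/(1-\gamma)},\qquad
\varsigma e^{-i\varphi'}m(\omega)=|m(\omega)| .
\]
On the functions $\eta$ with only modes $|k|\ge2$, the linearised operator is the identity minus a compact operator. It is injective by \eqref{eq:nonres}, hence invertible. The implicit function theorem gives these modes as smooth functions of $(\eps,Z_0,\varphi')$, of size $O(\eps^2)$. The equation for $k=1$, divided by $\eps$, then reads
\[
\varsigma Z_0^{\gamma-1}e^{-i\varphi'}m(\omega)\bigl(1+O(\eps^2)\bigr)=1 .
\]
As $\gamma\ne1$, it determines $Z_0$ and $\varphi'$ as smooth functions of $\eps$. Finally \eqref{eq:k0} determines $\theta(\eps)$.

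For small $\eps>0$, these eliminations show that the derivative of $\FF$ in $(\eta,\varphi,\theta)\in E\times\R^2$ is onto, and that its kernel is the tangent to the branch. It remains to prove that $\theta'(\eps)\ne0$.

Set
\[
q=\varsigma\,\frac{m(2\omega)\,|m(\omega)|}{m(\omega)^2},\qquad
\varrho=\varsigma\,\frac{m(0)}{|m(\omega)|}.
\]
Up to $O(\eps^3)$, equation \eqref{eq:k} for $k=2$ reads $[\psi]_2=q\bigl([\psi]_2+\frac12(\gamma_2-1)\eps^2\bigr)$. For $k=1$ it gives
\[
Z_0^{1-\gamma}=|m(\omega)|\,
\Bigl|1+(\gamma_1-1)[\psi]_2+\tfrac12(\gamma_1-1)(\gamma_1-2)\eps^2+O(\eps^3)\Bigr| .
\]
Hence $Z_0=Z_*\bigl(1+\ell\eps^2/(1-\gamma)+O(\eps^3)\bigr)$, with
\[
\ell=\frac12\operatorname{Re}\Bigl((\gamma_1-1)(\gamma_1-2)+(\gamma_1-1)(\gamma_2-1)\frac q{1-q}\Bigr).
\]
Since $[(1+\psi)^\gamma]_0=1+\gamma(\gamma-1)\eps^2+O(\eps^3)$, equation \eqref{eq:k0} becomes
\[
\hat\zeta(0)\bigl(\theta(\eps)-\theta(0)\bigr)=Z_*\Gamma(\omega)\,\eps^2+O(\eps^3),\qquad
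\Gamma(\omega)=\frac{(1-\varrho)\,\ell}{1-\gamma}+(1-\gamma)\varrho .
\]

Let $\omega\to0$. Then $q\to\varsigma$, $\varrho\to\varsigma$ and $\gamma_1,\gamma_2\to\gamma$.
\begin{itemize}
\item If $\varsigma=-1$, then $\ell\to(1-\gamma)(3-\gamma)/4$, and $\Gamma\to(1+\gamma)/2$.
\item If $\varsigma=1$, then $|q|=|m(2\omega)/m(\omega)|$ and \eqref{eq:m} give
\[
\frac{|1-\varrho|}{|1-q|}\le\frac{|1-\varrho|}{\bigl|1-|q|\bigr|}\longrightarrow\frac1{4^j-1}\le\frac13 .
\]
So $\limsup|(1-\varrho)\ell|\le(1-\gamma)^2/6$, and $\liminf\Gamma\ge\frac56(1-\gamma)$.
\end{itemize}
In both cases we can fix $\omega_0$ satisfying \eqref{eq:nonres} with $\Gamma(\omega_0)>0$. Any sufficiently small $\eps>0$ then gives the required zero.
\end{proof}

\begin{theorem}\label{th:main}
Let $b=0$, and let $I_c$ be a critical current with $\gamma<1$. By Lemma~\ref{lem:crit}, such a current exists whenever $c<1$ and $\bar v$ is large enough. Parametrise the external current as $I=I_c-Jr_c-|J|^{1/(1-\gamma)}\theta$. There are $J_0,\kappa_1>0$ and nonempty open intervals $\Theta_+,\Theta_-,\Theta_0$ such that the following holds for $0<|J|<J_0$.
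\begin{enumerate}
\item If $\theta\in\Theta_{\operatorname{sign}J}$, the mean-field equation has at least $\kappa_1\log(1/|J|)$ nonconstant periodic solutions. Their minimal periods are pairwise distinct and lie in a fixed compact subset of $(0,\infty)$. For each of them, $\max r-\min r$ lies between two fixed positive multiples of $|J|^{\gamma/(1-\gamma)}$.
\item If $J>0$ and $\theta\in\Theta_0$, it has at least three invariant distributions.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Periodic solutions.} Let $X_0=(\eta_0,\varphi_0)$ be the zero from Lemma~\ref{lem:limit}, and let $\Lambda$ be the derivative there. Let $\mathcal B$ be the closed ball of radius $\eps_1<\pi$ around $X_0$ in $E\times\R$. Choose $\eps_1$ so small that, on $\mathcal B$, the function $\eta$ and the modulus of its first Fourier coefficient are bounded away from zero, and
\[
\bigl\|X-X_0-\Lambda^{-1}\FF(X;\theta_0,\omega_0)\bigr\|\le\eps_1/2 .
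\]

Take an integer $n$ with $|2\pi n/L-\omega_0|\le\eps_2$. For $X=(\eta,\varphi)\in\mathcal B$, set
\[
\omega=\frac{2\pi n+\varphi}L,\qquad K(t)=I_c-\delta\,\eta(\omega t),\qquad
\GG(X)=\eta-\theta-\varsigma\,\delta^{-\gamma}\bigl(r_c-r^K(\cdot/\omega)\bigr).
\]
Since $\omega L\equiv\varphi$ modulo $2\pi$, Theorem~\ref{th:resp} gives $\GG(X)=\FF(X;\theta,\omega)+o(1)$, uniformly in $X$ and $n$. If $\eps_2$, $|\theta-\theta_0|$ and $\delta$ are small enough, then
\[
\bigl\|\Lambda^{-1}\bigl(\GG(X)-\FF(X;\theta_0,\omega_0)\bigr)\bigr\|\le\eps_1/2
\qquad\text{on }\mathcal B .
\]
Hence the continuous map
\[
X\longmapsto X-\Lambda^{-1}\GG(X)=X_0+\Lambda^{-1}\bigl(\Lambda(X-X_0)-\GG(X)\bigr)
\]
sends $\mathcal B$ into itself. It is compact: the identity terms in $\eta$ cancel in the last bracket, the rest of $\Lambda$ is compact, and the functions $r^K$ are uniformly bounded and Lipschitz. By Schauder's theorem it has a fixed point, which is a zero of $\GG$.

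By \eqref{eq:closed}, the corresponding $\mu^K$ is a periodic solution of \eqref{eq:mf}, with rate
\[
r(t)=r_c-\varsigma\,\delta^\gamma\bigl(\eta(\omega t)-\theta\bigr).
\]
This gives the bounds on the amplitude. The minimal period is $2\pi/\omega$, because $[\eta]_1\ne0$. Different integers $n$ give different frequencies, because $|\varphi-\varphi_0|<\pi$. There are at least $\eps_2L/\pi-1$ such integers, and
\[
L=\frac{\log(1/|J|)}{\nu(1-\gamma)} .
\]

\emph{Invariant distributions.} Each zero $K$ of the continuous function $\Phi(K)=K-JR(K)-I$ gives an invariant distribution $\pi_K$. Distinct zeros give distinct rates. Theorem~\ref{th:resp} with $\eta\equiv\rho>0$ gives
\[
R(I_c-\delta\rho)=r_c-\delta^\gamma\bigl(\kappa\rho^\gamma+o(1)\bigr),\qquad
\kappa=\Bigl(\int_0^\infty\zeta\Bigr)^\gamma\int_\R H>0 .
\]
Thus, for $J>0$,
\[
\Phi(I_c-\delta\rho)=\delta\bigl(\theta-\rho+\kappa\rho^\gamma+o(1)\bigr).
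\]
The function $\rho-\kappa\rho^\gamma$ has a negative minimum $\theta_1$, attained at some $\rho_1>0$. Take $\Theta_0=(2\theta_1/3,\theta_1/3)$ and fix a large $\rho_2$. For small $J$, the signs of $\Phi$ at $I_c-\delta\rho_2$, $I_c-\delta\rho_1$, $I_c$ and $I_c+1$ are $-,+,-,+$. This gives three zeros.
\end{proof}

By \eqref{eq:gamma}, the exponent $\gamma/(1-\gamma)$ tends to zero with $c$. For small $c$, the amplitude of the oscillations therefore decays only like a small power of the coupling.

\subsection{Convergence to equilibrium when $c\ge1$}

For $c\ge1$ the firing rate exceeds the expansion rate $F'$ everywhere. We show that this restores a Lipschitz response, even along trajectories that explode.

\begin{lemma}\label{lem:lip}
Let $b=0$ and $c\ge1$. Let $K_1,K_2$ satisfy $\int_t^{t+1}|K_i|\le M$ for all $t$, and put $\Delta=S^{K_1}_{s,z}-S^{K_2}_{s,z}$. There are $a_1,C,p>0$, independent of $s$, $z$ and the currents, such that
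\[
\int_s^\infty e^{a_1(t-s)}\bigl(|\Delta|+|\Delta'|\bigr)\rmd t
\le CV(z)^p\int_s^\infty e^{-a_1(t-s)}|K_1-K_2|\rmd t .
\]
\end{lemma}

\begin{proof}
Take $s=0$. By comparing both currents with their maximum, we may assume that $g=K_2-K_1\ge0$. Let $v$ and $S$ correspond to $K_1+hg$, with $h\in[0,1]$. Dropping $e^v$ from \eqref{eq:flow} shows that $v(t)\ge-C-CV(z)e^{-at}$. So the rate is bounded below after a time $C+C\log V(z)$. For some $a_1\le1/3$, this gives
\begin{equation}\label{eq:res}
S(t)\le CV(z)^pe^{-3a_1(t-t')}S(t')\qquad(t'\le t).
\end{equation}

Before the explosion time, $y=\partial_hv$ solves $\dot y=(e^v-1)y+g$. Hence
\[
y(t)=\int_0^te^{-(t-t')}\Bigl(\frac{S(t')}{S(t)}\Bigr)^{1/c}g(t')\rmd t' .
\]
Since $c\ge1$, it follows that $S(t)y(t)\le CV(z)^pe^{-3a_1t}\int_0^tg$. Moreover,
\[
0\le-\partial_hS(t)=c\,S(t)\int_0^te^vy\le c\,S(t)\Bigl(y(t)+\int_0^ty\Bigr).
\]
The integral of $e^v$ diverges at an explosion. So $S(t)$ vanishes from the explosion time on, and it is continuous in $h$ by Fatou's lemma. Using \eqref{eq:res} again and integrating in $h$, we get
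\begin{equation}\label{eq:dS}
0\le\Delta(t)\le CV(z)^p(1+t)\,e^{-3a_1t}\int_0^tg .
\end{equation}

Let $v_1\le v_2$ be the two trajectories and $f_1,f_2$ their spike densities. Before $v_2$ explodes,
\[
\log\frac{f_2}{f_1}(t)=\int_0^t\Bigl(g-(v_2-v_1)-(c-1)(e^{v_2}-e^{v_1})\Bigr)\le\int_0^tg .
\]
Hence $(f_2-f_1)^+\le f_2\int_0^tg$ at all times. An integration by parts gives
\[
\int_0^\infty e^{a_1t}|f_2-f_1|=2\int_0^\infty e^{a_1t}(f_2-f_1)^++a_1\int_0^\infty e^{a_1t}\Delta .
\]
The lemma follows from \eqref{eq:res}, \eqref{eq:dS} and Fubini's theorem.
\end{proof}

\begin{theorem}\label{th:weak}
Let $b=0$ and $c\ge1$. For every $M$ there are $J_0,a>0$ such that, for $|I|\le M$ and $|J|\le J_0$, the mean-field equation has a unique invariant distribution. Every solution whose initial law has moments of all orders converges weakly to it. If $r_*$ is its rate, then $\int_0^\infty e^{at}|r(t)-r_*|\rmd t<\infty$.
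\end{theorem}

\begin{proof}
Since $R$ is continuous, for small $J$ there is $r_*=R(I+Jr_*)$ with $|Jr_*|\le1$. Take $I_0=I+Jr_*$ as the reference current.

Consider a solution. For small $J$, the term $-\lambda$ in \eqref{eq:lyap} with $p=1$ absorbs $C|J|r$ in expectation. Thus
\[
e^{at}\,\E V(z_t)+\frac12\int_0^te^{as}r(s)\rmd s\le\E V(z_0)+Ce^{at} .
\]
So $\int_t^{t+1}r$ is bounded, and for large $t$ the bound does not depend on the solution. By \eqref{eq:mom}, the same is true of $\E V^p(z_t)$ and of $\int_t^{t+1}\!\int V(z^x)^p\,n_s(\mathrm dx)\rmd s$, for each fixed $p$. Choose $t_0$ after which these uniform bounds hold for the exponent used below.

By \eqref{eq:mom}, the mean number of spikes in unit time from a state $z$ is at most $CV(z)$. With Theorem~\ref{th:erg}, this gives $\int_0^\infty e^{at}|\tilde U(t,z)|\rmd t\le CV(z)$ for some $a\le a_1$. Then \eqref{eq:D} and Lemma~\ref{lem:lip} yield
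\[
\int_s^Te^{at}|D_{s,z}(t)|\rmd t\le C|J|\,V(z)^p\int_s^Te^{-a_1(t-s)}e^{at}|r(t)-r_*|\rmd t .
\]
Here we have replaced the current by $I_0$ after time $T$, which does not affect the left side. Insert this in \eqref{eq:duh}. The finite quantity $N_T=\int_{t_0}^Te^{at}|r-r_*|$ satisfies
\[
N_T\le C'+C|J|\,N_T,
\]
where neither constant depends on $T$ and only $C'$ depends on the solution. For $C|J|\le1/2$ we get $N_\infty<\infty$.

In particular $\int_t^\infty|K-I_0|\to0$. Let $\mu_t$ be the law of the solution. By tightness and Lemma~\ref{lem:lyap}, $\mu_{t+T}-\mu_tP^{I_0}_{0,T}\to0$ weakly as $t\to\infty$, for each fixed $T$. Theorem~\ref{th:erg} then gives $\mu_t\to\pi_{I_0}$. Every invariant distribution is of the form $\pi_K$, so it has all moments and must equal $\pi_{I_0}$.
\end{proof}

\section{Conclusion}

We have proved that the isolated AdEx neuron with rate $c\,e^v$ is exponentially ergodic for $b>-1$, and that this does not give the network a coupling threshold that is locally uniform in the current. For $b=0$, such a threshold always exists when $c\ge1$. For every $c<1$ it fails to exist when the reset is high. Near a critical current, the network is then governed to leading order by a delay equation whose delay grows as the coupling decreases, and the number of coexisting periodic solutions grows with it. The rate $e^v$ of the conjecture in \cite{ACV} lies exactly on the boundary between the two cases.

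Several questions remain. The first is which of the periodic solutions are stable, and how large a finite network must be to display them. The second is the case $b\ne0$, where the value of $w$ at a spike depends on the current and Lemma~\ref{lem:duh} no longer applies. Finally, Theorem~\ref{th:weak} describes the solutions that exist. We have not addressed the Cauchy problem for \eqref{eq:mf} or propagation of chaos.

\end{document}
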